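# Can It Collect Them All? Composing Skills for Multi-Goal Tasks in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows how to reach goals should be able to combine those skills to reach all of them. With stochastic dynamics, doing so optimally is PSPACE-hard, and combining single-goal skills can lose a factor almost linear in the number of goals $k$. We show that in any finite Markov decision process where the task is feasible, at most $2k$ stationary skills can be composed to visit every goal with probability one, at $O(\log^5 k)$ times the optimal expected cost. The skills are found in polynomial time, with no assumption on horizon, diameter or reversibility. The result extends to partially ordered goals, entropy regularisation and discounting.

## 1. Introduction

The appeal of composition is that a few skills might do the work of exponentially many. Collecting $k$ objects is a basic test of this idea. An optimal agent may behave differently for each of the $2^k$ sets of objects still to be collected, and we would like to replace all of these behaviours with a small library.

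Following Todorov (2009), van Niekerk et al. (2018) prove that, under deterministic dynamics, the value functions of tasks differing only in terminal rewards can be composed to solve their union. Their last experiment applies this rule repeatedly to collect every object, with no guarantee on the return. Later work covers Boolean and temporal specifications (Nangue Tasse et al., 2020; 2024), but stochastic dynamics remain an obstacle. Exact Boolean composition can then need exponentially many policies (Terrés-Caballero & van Hoof, 2026). Optimal temporal composition plans over a task automaton (Kuric et al., 2024), which here has $2^k$ states.

Collecting all objects is the travelling salesman problem for Markov decision processes (MDPs). The deterministic case has a constant-factor approximation (Feige & Singh, 2007; Svensson et al., 2020). The stochastic case is PSPACE-hard (Haslegrave et al., 2020), and Nawaz & Ornik (2022) give an exponential algorithm and a heuristic for it. To our knowledge, no efficient algorithm for general MDPs was known to beat the factor $O(k)$ obtained by visiting the goals one at a time.

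The closest work maximises a submodular reward, such as the number of goals visited, over a horizon $H$. Rohwedder & Zenklusen (2026) obtain a factor $O(H^\varepsilon)$ in polynomial time and a logarithmic factor in quasi-polynomial time. For deterministic graphs, a logarithmic factor in polynomial time has since appeared (arXiv:2612.31745). Such guarantees secure a fraction of the goals, and cannot be repeated unless the agent can cheaply start again. When actions are irreversible, one missed goal can make the task impossible.

We prove a polylogarithmic guarantee for completing the whole task in an arbitrary finite MDP (Theorem 2). We first treat round trips, for which a single linear program gives a factor $O(\log^3 k)$. We then show that every task can be cut into round trips at a further loss of $O(\log^2 k)$. The resulting skills are optimal policies for tasks that differ only in their terminal rewards, and we choose those tasks jointly.

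## 2. Background

We consider a finite MDP $(\mathcal S,\mathcal A,\rho,r)$ given by rational numbers, in which the available actions may depend on the state. We use the total-reward criterion with $r=-c$, where every cost $c(s,a)$ is positive. A policy may randomise and may depend on the entire history.

A *skill* is a stationary Markov policy with an additional, free action of stopping at certain designated states, called exits. It is thus an option in the sense of Sutton et al. (1999). An *exit task* has running reward $-c$ and pays a terminal reward that depends on the exit taken.

### 2.1 Multi-Goal Tasks

**Definition 1.** A *task* is a finite set $U$ of goals, together with a state $g_u$ for each $u\in U$ and a partial order $\preceq$ on $U$. Its *depth* $d$ is the largest size of a chain. Goal $u$ is collected at
$$T_u=\min\{t\ge 0:\ s_t=g_u \text{ and } t\ge T_v \text{ for all } v\prec u\},$$
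and the task is complete at $T=\max_u T_u$. The cost of a policy is $\mathbb E\sum_{t<T}c(s_t,a_t)$.

Collecting objects in any order is the case $d=1$. A policy of finite cost completes the task with probability one, so forbidden states can be modelled as traps.

Write $C^*(s,U)$ for the infimum of the cost from $s$, and set $C^*(U)=\min_s C^*(s,U)$, with $C^*(\emptyset)=0$. Subsets of $U$ inherit its order. We also write
$$\Delta(u,v)=C^*(g_u,\{v\})\in[0,\infty].$$
These costs obey the triangle inequality. They are values of stochastic shortest path problems (Bertsekas & Tsitsiklis, 1991), so linear programming finds them, together with optimal stationary policies, in polynomial time.

We will use the following observation several times.

> **(R)** Suppose a policy completes $U$ at finite cost. Let $W\subseteq U$, and condition on a history up to a stopping time $\nu$ on which $T_w\ge\nu$ for all $w\in W$. The continuation is a policy that starts at $s_\nu$ and completes $W$ by time $\max_{w\in W}T_w$. Its expected cost up to that time is therefore at least $C^*(s_\nu,W)$.

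Taking $\nu=0$ gives $C^*(W)\le C^*(U)$.

A natural library consists of the optimal $Q$-functions of the individual goals. To see that this is not enough, consider the *star with fetching cost $f$*. The agent starts at a hub. The action `Draw` costs $1$ and leads to one of $k$ unordered goals, chosen uniformly. The action `Fetch`$(u)$ costs $f$ and leads to goal $u$. From each goal, a single action of cost $1$ returns to the hub.

Let $f=k\ge2$. Then any policy that only takes actions optimal for some single goal costs $\Omega(k/\log k)$ times the optimum. This includes acting greedily on the maximum of the single-goal $Q$-functions, and running the single-goal policies in any adaptive order.

*Proof.* Reaching a given goal costs $k$ by fetching and $2k-1$ by repeated drawing, so its optimal cost is $k$. Drawing once and then acting optimally costs $1+(1-1/k)(1+k)>k$. Hence the policy never draws, and it pays at least $k^2$. Drawing repeatedly collects every goal at expected cost at most $2k(1+\ln k)$. ∎

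## 3. Round Trips

Fix distinct states $z_0,\dots,z_m$ with $m\ge1$. A *round trip* starts at $z_0$, visits all of these states in any order, and stops at $z_0$. Let $R^*$ be the infimum of its expected cost, assume $R^*<\infty$, and put $L=\lfloor\log_2m\rfloor+1$.

We look for one skill $\sigma_i$ for each $z_i$, with exits $z_0,\dots,z_m$. When a skill stops at $z_j$, it *hands over* to $\sigma_j$. A *lap* begins with $\sigma_0$ and ends at the next handover at $z_0$.

The following linear program describes one lap. Its variables are non-negative. Here $x_i(s,a)$ counts the steps taken by $\sigma_i$, $F(i,j)$ counts handovers from $i$ to $j$, and $\mu_i$ counts the calls to $\sigma_i$. We minimise $\sum_{i,s,a}c(s,a)x_i(s,a)$ subject to
$$\sum_a x_i(s,a)+\sum_jF(i,j)\mathbf 1[s=z_j]=\mu_i\mathbf 1[s=z_i]+\sum_{s',a}x_i(s',a)\rho_{(s',a)}(s) \tag{1}$$
for all $i$ and $s$, and
$$\sum_jF(i,j)=\sum_jF(j,i)=\mu_i\quad\text{for all } i,\qquad \mu_0=1. \tag{2}$$
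In addition, for every $u\in\{1,\dots,m\}$ we require a flow $\theta^u$ of value $1/L$ from $0$ to $u$, on the complete directed graph over $\{0,\dots,m\}$, such that
$$\theta^u\le F,\qquad \sum_{i,j}\theta^u(i,j)\le1. \tag{3}$$
Let $\Lambda$ be the optimal value.

Constraint (3) asks that each goal be reachable through at most $L$ handovers on average. Its purpose is to keep effective resistances small by adding shortcuts, an idea used for the deterministic problem by Anari & Oveis Gharan (2015). Our shortcuts come from repeatedly halving a trajectory, as in Chekuri & Pál (2005) and Rohwedder & Zenklusen (2026).

**Lemma 1.** *The program is feasible and $\Lambda\le R^*$.*

*Proof.* Take a round trip of finite cost. Since costs are positive, it has finite expected length. Let $Y_1,\dots,Y_m$ list the indices $1,\dots,m$ in order of first visit, and set $Y_0=0$. For $l=0,\dots,L-1$, consider the random cycle
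$$\Gamma_l:\quad 0\to Y_{2^l}\to Y_{2\cdot2^l}\to Y_{3\cdot 2^l}\to\cdots\to0.$$

Choose $l$ uniformly in advance. Cut the trajectory at the first visits to the states of $\Gamma_l$, and label each piece by the index at which it starts. Define $x_i$, $F$ and $\mu_i$ as the expected counts for these pieces.

The label of a step is determined before its transition occurs, so counting arrivals at and departures from $s$ gives (1). Equation (2) holds because each $\Gamma_l$ is a cycle passing through $0$ once. The objective equals the cost of the round trip, and
$$F(i,j)=\frac1L\sum_l\Pr[(i,j)\in\Gamma_l].$$

Now fix $u$, and let $n$ be the random index with $Y_n=u$. Write $n=2^{l_1}+\dots+2^{l_p}$ with $L>l_1>\dots>l_p$, and let $0=n_0<\dots<n_p=n$ be the partial sums. The numbers $n_{e-1}$ and $n_e$ are consecutive multiples of $2^{l_e}$, so $(Y_{n_{e-1}},Y_{n_e})\in\Gamma_{l_e}$. These edges form a simple path from $0$ to $u$ of length at most $L$. Let $\theta^u(i,j)$ be $1/L$ times the probability that $(i,j)$ lies on this path. This is a flow of value $1/L$ satisfying (3). ∎

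We turn a solution into skills by the standard normalisation of occupancy measures (Altman, 1999).

> **Algorithm 1: Relay**
>
> **Input:** MDP, states $z_0,\dots,z_m$
> **Output:** a round trip
>
> 1. Solve the linear program. Let $n_i(s)$ be the left side of (1).
> 2. For each $i$ with $\mu_i>0$, define $\sigma_i$ on the states with $n_i(s)>0$. It takes action $a$ with probability $x_i(s,a)/n_i(s)$, and stops at $z_j$ with probability $F(i,j)/n_i(z_j)$.
> 3. Run laps, and finish at the end of the first lap by which every $z_j$ has been visited.

**Lemma 2.** *A lap has expected cost at most $\Lambda$, and it visits each $z_u$ with probability at least $1/(2L^2)$.*

*Proof.* Fix $i$ with $\mu_i>0$, and let $P_i$ be the substochastic transition matrix of $\sigma_i$. Equation (1) reads $n_i=\mu_i\delta_{z_i}+n_iP_i$. Iterating gives
$$\mu_i\sum_{t\ge0}\delta_{z_i}P_i^t\le n_i .$$
So $\sigma_i$, started at $z_i$, stays where it is defined and stops almost surely. Its expected cost is at most $c\cdot x_i/\mu_i$. It stops at $z_j$ with probability at most $F(i,j)/\mu_i$, and these bounds are equalities because they sum to one.

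The handovers therefore form a Markov chain on $\{i:\mu_i>0\}$ with kernel $F(i,j)/\mu_i$. By (2), $\mu$ is a stationary measure with $\mu_0=1$. The expected number of calls to $\sigma_i$ in a lap is thus $\mu_i$ if $i$ is in the recurrent class of $0$, and zero otherwise. This proves the cost bound.

For the second claim we use the classical relation between energy and escape probability (Doyle & Snell, 1984), which needs only (2) and not reversibility. Fix $u\ge 1$, and note that $\mu_u>0$ by (3). Let $h(i)$ be the probability that the chain started at $i$ hits $u$ before $0$. Thus $h(u)=1$ and $h(0)=0$, and we set $h(i)=0$ if $\mu_i=0$. A lap hands over at $u$ with probability $q=\sum_jF(0,j)h(j)$.

Put $J(i)=\sum_jF(i,j)(h(i)-h(j))$. Then $J(0)=-q$, and $J(i)=0$ for $i\notin\{0,u\}$. By (2) we have $\sum_iJ(i)=0$, so $J(u)=q$. Using (2) again,
$$\sum_{i,j}F(i,j)\big(h(i)-h(j)\big)^2=2\sum_ih(i)J(i)=2q .$$
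The Cauchy–Schwarz inequality and (3) now give
$$\frac1L=\sum_{i,j}\theta^u(i,j)\big(h(j)-h(i)\big)\le\sqrt{2q}. \qquad ∎$$

**Theorem 1 (Round Trips).** *The skills of Algorithm 1 are computed in polynomial time, and:*

*(i) the resulting round trip has expected cost at most $\beta(m)\Lambda\le\beta(m)R^*$, where $\beta(m)=1+2L^2(1+\ln m)$;*

*(ii) each skill $\sigma_i$ is optimal from $z_i$ for some exit task.*

*Proof.* The program has polynomial size. Let $N$ be the number of laps. Laps are independent, so Lemma 2 gives
$$\mathbb EN\le\sum_{n\ge0}\min\{1,\,me^{-n/(2L^2)}\}\le\beta(m).$$
Part (i) follows from Wald's identity and Lemmas 1 and 2.

For (ii), fix $\mu_i$ and $F(i,\cdot)$ at their optimal values. Then $x_i$ minimises $c\cdot x_i$ subject to (1), since it occurs in no other constraint. Let $w_j$ be optimal Lagrange multipliers for the equations fixing $F(i,j)$. By linear programming duality, the pair $(x_i,F(i,\cdot))$ maximises $\sum_jw_jF(i,j)-c\cdot x_i$ over all non-negative solutions of (1) with this $\mu_i$.

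Every policy from $z_i$ that stops in finite expected time gives such a solution after scaling by $\mu_i$. All other policies have return $-\infty$. By the proof of Lemma 2, $\sigma_i$ attains the maximum, so it is optimal for the terminal rewards $w$. ∎

As an application, consider the optimal cover time of $k$ unordered goals, $\max_{u}C^*(g_u,U)$. A round trip from a goal costs at most twice this quantity, so Theorem 1 approximates it within $O(\log^3k)$. Jinnai et al. (2019) choose options to reduce a spectral upper bound on the cover time of a random walk. Here the guarantee is relative to the best of all policies.

## 4. Compositionality

We now drop the requirement that the agent can return to its start. In deterministic graphs, Feige & Singh (2007) do this by computing several paths and splicing them together. Random trajectories cannot be spliced in advance, so we cut up the task instead.

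Fix a task with $k\ge2$ goals and finite optimal cost. Below, $U$ denotes any subset of its goals.

**Definition 2.** A *plan* for $U$ is an ordered partition $G_1,\dots,G_p$ of $U$ in which every $G_1\cup\dots\cup G_i$ is downward closed in $U$, together with a base $b_i\in G_i$ for each $i$. Its *price* is
$$\sum_{i=1}^p\Lambda(b_i,G_i)+\sum_{i=1}^{p-1}\Delta(b_i,b_{i+1}).$$
Here $\Lambda(b,G)$ is the value of the program of Section 3 for the states $\{g_u:u\in G\}$ with $z_0=g_b$. It is zero if there is only one such state.

A good policy may collect the goals in a highly random order, but it rarely moves far past a goal that it still needs. To express this, define
$$\bar\Delta(u,v)=\max\{\Delta(u',v'):\ u',v'\in U,\ u'\preceq u,\ v\preceq v'\},$$
$$\kappa=\max_{u,v\in U}\min\{\bar\Delta(u,v),\bar\Delta(v,u)\}.$$
Both depend on $U$, and $u=v$ is allowed in the maximum. The function $\bar\Delta\ge\Delta$ is non-decreasing in its first argument and non-increasing in its second.

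**Lemma 3.** *If a policy completes $U$ at cost $C<\infty$, then for every $y>0$,*
$$\Pr\big[\,T_u\le T_v\text{ and }\bar\Delta(u,v)\ge y\text{ for some }u,v\in U\,\big]\le C/y .$$
*In particular, $\kappa\le C^*(U)$.*

*Proof.* If $u'\preceq u$, $v\preceq v'$ and $T_u\le T_v$, then $T_{u'}\le T_{v'}$. It therefore suffices to prove the bound with $\Delta$ in place of $\bar\Delta$.

Let $\nu$ be the first time $t$ at which $T_u=t\le T_v$ for some pair with $\Delta(u,v)\ge y$. This is a stopping time. When it is finite, (R) with $W=\{v\}$ shows that the expected remaining cost is at least $y$. Hence $C\ge y\Pr[\nu<\infty]$.

For any pair, either $T_u\le T_v$ or $T_v\le T_u$. The event in the lemma is thus certain whenever $y\le\kappa$, which gives $\kappa\le C$. ∎

We split $U$ around a pivot, in the manner of quicksort on a tournament (Ailon et al., 2008). For $b\in U$, let
$$I(b)=\{u\in U:\bar\Delta(u,b)\le\kappa\},\qquad O(b)=\{u\in U:\bar\Delta(b,u)\le\kappa\}.$$
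Then $I(b)$ is downward closed and $O(b)$ is upward closed. Both contain $b$, and their union is $U$.

**Lemma 4.** *If $n=|U|\ge2$, we can find in polynomial time a pivot $b$ and a partition $U=U^-\cup U^+$ such that $U^-\subseteq I(b)$ is downward closed, $U^+\subseteq O(b)$, and both parts have size at most $3n/4$.*

*Proof.* Let $X=\{b:|O(b)|<n/4\}$. For every two members of $X$, one lies in the set $O(\cdot)$ of the other. If $X$ is non-empty, averaging gives a member $b$ with $|O(b)|\ge|X|/2$. Hence $|X|<n/2$. The same holds with $I$ in place of $O$, so some $b$ has $|I(b)|,|O(b)|\ge n/4$.

Start with $U^-=U\setminus O(b)$, a downward closed subset of $I(b)$ of size at most $3n/4$. While $|U^-|<n/4$, add a minimal element of $I(b)\setminus U^-$. Since $\lceil n/4\rceil\le3n/4$, the result has the required properties. ∎

This split is balanced, and its two parts are cheap to join. However, each part may cost as much as the whole task, so recursing on it alone could double the loss at each level.

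We therefore also consider a second split, which sets aside the goals near the pivot for a round trip. The two remaining parts are almost always collected during disjoint periods, provided that "near" is defined on a scale well above $C^*(U)$. Since $C^*(U)$ is unknown, we use the first split to set this scale. Let $D=\lceil\log_{4/3}k\rceil$.

> **Algorithm 2: Plan($U$)**
>
> **Input:** a set of goals $U$
> **Output:** a plan for $U$ and a number $\ell$
>
> 1. If $|U|\le1$, return the trivial plan and $\ell=0$.
> 2. Compute $\kappa$, and take $b,U^-,U^+$ from Lemma 4.
> 3. Let $(P^\pm,\ell^\pm)=\mathrm{Plan}(U^\pm)$, and set $y=(D+1)\max\{\kappa,\ \ell^-+\ell^+\}$.
> 4. Set $U_1=\{u:\bar\Delta(b,u)>y\}$, $U_2=\{u:\bar\Delta(u,b)>y\}$ and $G=U\setminus(U_1\cup U_2)$.
> 5. Let $(P_i,\ell_i)=\mathrm{Plan}(U_i)$ for $i=1,2$, and set $\xi=\min\{\ell^-+\ell^+,\ \ell_1+\ell_2\}$.
> 6. Return the cheaper of the plans $(P^-,P^+)$ and $(P_1,G,P_2)$, where $G$ has base $b$, together with
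> $$\ell=\max\Big\{\kappa,\ \ell^-,\ \ell^+,\ \Lambda(b,G)-2y,\ \tfrac{D}{D+1}\,\xi\Big\}.$$

**Lemma 5.** *Algorithm 2 runs in polynomial time. It returns a number $\ell\le C^*(U)$ and a plan of price at most $2D(4D+7)\,\ell$.*

*Proof.* Since $y\ge\kappa$, we have
$$U_1\subseteq U\setminus O(b)\subseteq U^-,\qquad U_2\subseteq U\setminus I(b)\subseteq U^+,\qquad b\in G.$$
By the monotonicity of $\bar\Delta$, the set $U_1$ is downward closed and $U_2$ is upward closed. Both candidates in step 6 are therefore plans.

Each call makes four recursive calls on sets of size at most $3|U|/4$, so there are $O(4^D)=k^{O(1)}$ calls in total. Each number computed is a combination of polynomially many linear program values, with coefficients of polynomial bit length. The running time is thus polynomial.

*The lower bound.* We show by induction on $|U|$ that each term in step 6 is at most $C^*(U)$. For $\kappa$ this is Lemma 3, and for $\ell^\pm$ it follows from $C^*(U^\pm)\le C^*(U)$.

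For the other two terms, take a start state and a policy that completes $U$ at a cost $C$ arbitrarily close to $C^*(U)$.

At time $\min_{u\in G}T_u$, some history has expected remaining cost at most $C$. Say that it ends at $g_u$, with $u\in G$. Travel from $g_b$ to $g_u$, follow the continuation of that history until it collects the last goal of $G$, and then return to $g_b$. By the definition of $G$, the first and last legs each cost at most $y$ in expectation. Lemma 1 gives $\Lambda(b,G)\le C+2y$, which handles the fourth term.

For the last term, if $\ell^-+\ell^+\le C^*(U)$ there is nothing to prove. Otherwise $C^*(U)<y/(D+1)$, and we may assume that $C<y/(D+1)$. Consider the event
$$E=\{T_u<T_b<T_v\ \text{ whenever } u\in U_1\text{ or }v\in U_2\},$$
that is, every goal of $U_1$ is collected before $b$ and every goal of $U_2$ after $b$. It is determined by the history up to $T_b$. If it fails, then the event of Lemma 3 occurs, so $\Pr[E]\ge D/(D+1)$.

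By (R), the expected cost paid until all of $U_1$ is collected is at least $C^*(U_1)$. On $E$, the cost paid from $T_b$ onwards is additional to this, and by (R) its conditional expectation is at least $C^*(U_2)$. Therefore
$$C\ge C^*(U_1)+\tfrac D{D+1}C^*(U_2)\ge\tfrac D{D+1}(\ell_1+\ell_2)\ge\tfrac D{D+1}\,\xi .$$

*The price.* Define $\alpha_0=0$ and $\alpha_j=(1+1/D)\alpha_{j-1}+4D+7$. We show by induction on $j$ that the price is at most $\alpha_j\ell$ whenever $|U|\le(4/3)^j$. For $|U|\le 1$ the price is zero.

Otherwise, every $u\in U^-$ has $\Delta(u,b)\le\kappa$, and every $v\in U^+$ has $\Delta(b,v)\le\kappa$. The two candidates thus have prices at most
$$\alpha_{j-1}(\ell^-+\ell^+)+2\kappa\qquad\text{and}\qquad\alpha_{j-1}(\ell_1+\ell_2)+2\kappa+\Lambda(b,G).$$
The cheaper one has price at most $\alpha_{j-1}\xi+2\kappa+\Lambda(b,G)$. From step 6,
$$\xi\le(1+1/D)\ell,\qquad \kappa\le\ell,\qquad y\le2(D+1)\ell,\qquad \Lambda(b,G)\le\ell+2y\le(4D+5)\ell .$$
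This completes the induction. Finally,
$$\alpha_D=D(4D+7)\big((1+1/D)^D-1\big)\le2D(4D+7). \qquad ∎$$

**Theorem 2 (Near-Optimal Composition).** *Consider any finite MDP, any start state $s_0$, and any task $U$ with $k\ge2$ goals and depth $d$ such that $C^*(s_0,U)<\infty$. In deterministic polynomial time we can construct a policy that completes $U$ with probability one, at expected cost*
$$O(d\log^5k)\cdot C^*(s_0,U).$$
*The implied constant is absolute. The policy is composed of at most $2k$ skills, each of which is optimal from its starting state for an exit task.*

*Proof.* Compute a plan with Algorithm 2. For $i=1,\dots,p$ in turn, travel to $g_{b_i}$ using its optimal single-goal policy, and then perform the round trip of Algorithm 1 for $G_i$ a total of $d$ times.

Once the earlier groups are complete, the first $j$ of these round trips collect every goal of $G_i$ for which the longest chain in $G_i$ ending at that goal has size at most $j$. The task is therefore completed.

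Reaching the first base costs at most $C^*(s_0,U)$. By Theorem 1, the rest costs at most $d\beta(k)$ times the price of the plan. By Lemma 5, the total is at most
$$\big(1+2d\,\beta(k)\,D(4D+7)\big)\,C^*(s_0,U).$$
Each group uses at most $|G_i|$ relay skills and one travelling skill. The former are optimal for exit tasks by Theorem 1, and the latter solves an exit task with a single exit. ∎

The policy consults the set of visited goals only to decide whether a round trip is finished. Between these decisions, its actions depend on just the current state and the current skill.

Because Theorem 2 places no condition on the dynamics, other objectives can be reduced to it. In the entropy-regularised setting, each step costs an additional $\tau\,\mathrm{KL}[\pi_t\|\bar\pi_{s_t}]$, where $\pi_t$ is the action distribution given the history and $\bar\pi$ is a reference policy. In the discounted setting, the agent receives a reward of $1$ on completion and may fail to complete the task at all. We take $\tau>0$, $\bar\pi$ and $\gamma\in(0,1)$ to be rational.

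**Corollary 1.** *In polynomial time we can construct:*

*(i) a policy whose entropy-regularised cost is $O(d\log^5k)$ times the optimum, whenever the optimum is finite;*

*(ii) a policy with $\mathbb E\gamma^T\ge(V^*)^{O(d\log^5k)}$, where $V^*=\sup_\pi\mathbb E^\pi\gamma^T$ and $\gamma^\infty=0$.*

*Proof.* Both parts use a gadget built from a distribution $p$ on a finite set and a number $\lambda>0$. Arrange the support of $p$ as the leaves of a tree with at most two children per node and all leaves at the same depth $e\ge1$. The inner nodes are states.

At a node where $p$ goes left with conditional probability $p_0\in(0,1)$, put
$$\phi(q_0)=\lambda/e+\mathrm{KL}[\mathrm{Ber}(q_0)\,\|\,\mathrm{Ber}(p_0)].$$
Choose a rational grid containing $0$, $p_0$ and $1$, such that $\phi$ changes by a factor of at most $2$ between neighbours. Since $\phi$ is monotone on each side of $p_0$ and bounded below by $\lambda/e$, bisection finds such a grid in polynomial time. For each grid point $q_0$, add an action that goes left with probability $q_0$ and has a rational cost in $[\phi(q_0),2\phi(q_0)]$. A node with one child has one action, with cost in $[\lambda/e,2\lambda/e]$.

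By randomising between neighbouring grid points and applying the chain rule for relative entropy, any distribution $q$ on the leaves can be realised at expected cost at most $4(\lambda+\mathrm{KL}[q\|p])$. By the chain rule and convexity, realising $q$ always costs at least $\lambda+\mathrm{KL}[q\|p]$.

For (i), choose the action at $s$ through the gadget with $p=\bar\pi_s$ and $\lambda=\min c/\tau$, with all gadget costs multiplied by $\tau$. The optimal cost in the new MDP is at most five times the regularised optimum. Conversely, any policy for the new MDP can be simulated in the original one, and by convexity its regularised cost is no larger. Now apply Theorem 2.

For (ii), assume $V^*>0$ and let $\lambda=\ln(1/\gamma)$. We use the variational formula for relative entropy (Dupuis & Ellis, 1997). Give each action $(s,a)$ a rational cost in $[\lambda,2\lambda]$, and let it lead to the gadget with $p=\rho_{(s,a)}$.

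Randomised policies are mixtures of deterministic ones, so $V^*$ is a supremum over deterministic policies. Take one with value $V>0$ and trajectory law $P$ up to time $T$. Let $Q$ have density $\gamma^T/V$ with respect to $P$. Realising the conditional transition laws of $Q$ in the gadgets completes the task at cost at most
$$6\big(\lambda\,\mathbb E_QT+\mathrm{KL}[Q\|P]\big)=6\ln(1/V).$$
Theorem 2 therefore gives a policy for the new MDP of cost $C=O(d\log^5k)\ln(1/V^*)$.

Run this policy in the original MDP as follows. After each real transition, show it the path through the gadget to the observed state, one node at a time, letting it choose its gadget actions. If its choices rule out that path, act arbitrarily from then on.

Let $P'$ and $Q'$ be the laws of the resulting histories up to completion, in the original and new MDP respectively. The chain rule gives $\lambda\mathbb E_{Q'}T+\mathrm{KL}[Q'\|P']\le C$, where $T$ counts original steps. By Jensen's inequality,
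$$\mathbb E_{P'}\gamma^T\ge\exp\big(-\lambda\,\mathbb E_{Q'}T-\mathrm{KL}[Q'\|P']\big)\ge \exp(-C). \qquad ∎$$

In particular, if the best discounted value is at least $1-\delta$, then the composed policy achieves $1-O(\delta\,d\log^5k)$.

## 5. Limits of Composition

### 5.1 Memory

A *controller with $M$ memory states* chooses its action and next memory state, possibly at random, from the current state and memory state. The episode ends automatically when the task is complete.

With deterministic dynamics, $k$ memory states suffice to act optimally. The laps of Algorithm 1 need $m+1$ memory states and lose a polylogarithmic factor. Under stochastic dynamics, a nearly logarithmic loss is unavoidable even with far more memory.

**Theorem 3.** *On the star with fetching cost $f=\lceil\ln k\rceil$, every controller with $M\le2^{\sqrt k}$ memory states costs $\Omega(\log k/\log\log k)$ times the optimum.*

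*Proof.* After $\lceil k\ln f\rceil$ draws, at most $k/f$ goals remain in expectation. Fetching these shows that the optimal cost is $O(k\log\log k)$.

For the lower bound, sample the outcomes of the first $Bk$ draws in advance, in $B=\lfloor(\ln k)/4\rfloor$ blocks of $k$. Let $W$ be the set of goals missed by all blocks. Let $W_i\supseteq W$ be the set missed by all blocks other than the $i$th. Put $p=(1-1/k)^{(B-1)k}\ge k^{-0.35}$. For every set $X$ of goals,
$$\Pr[X\subseteq W_i]=(1-|X|/k)^{(B-1)k}\le p^{|X|}.$$
The events $\{u\in W\}$ are pairwise negatively correlated, and $\mathbb E|W|\ge kp/4$. By Chebyshev's inequality, $|W|\ge kp/8$ with probability $1-o(1)$.

Phase $i$ begins when the controller is first at the hub having made $(i-1)k$ draws. Give it independent coins for each phase. Suppose that it begins phase $i$ in memory state $\omega$ and that termination is ignored. Let $S=S(i,\omega,j)$ consist of the first $j$ distinct goals it fetches in this phase, or all of them if there are fewer.

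The set $S$ depends only on block $i$ and the coins of phase $i$, so it is independent of $W_i$. Hence
$$\mathbb E\,2^{|S\cap W_i|}\le(1+p)^j\le2^{2pj}.$$
There are at most $BM(k+1)$ triples $(i,\omega,j)$. By Markov's inequality and a union bound, with probability $1-o(1)$ all of them satisfy
$$|S\cap W_i|\le2pj+2\sqrt k.$$

Suppose that both likely events hold and that the task is completed with fewer than $Bk$ draws. Then every goal of $W$ was fetched. If $j_i$ distinct goals were fetched in phase $i$, we obtain
$$kp/8\le2p\sum_ij_i+2B\sqrt k .$$
Since $B\sqrt k=o(kp)$, this gives $\sum_ij_i\ge k/17$ for large $k$. So with probability $1-o(1)$, the controller pays at least $\min\{Bk,\,fk/17\}=\Omega(k\log k)$. ∎

### 5.2 Disjunctive Goals

Theorem 2 associates each goal with a single state. If a goal can instead be collected at any state of a set, then no finite approximation factor is possible in polynomial time unless P = NP.

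This follows from the usual reduction for generalised reachability (Fijalkow & Horn, 2010). Given a CNF formula, let the agent walk through one state for each variable, choosing between its two literals, and then enter a trap. Let each clause be the set of its literals. The optimal cost is finite exactly when the formula is satisfiable.

## 6. Conclusion

We have shown that linearly many terminal-reward skills can replace the exponentially large policy for collecting $k$ goals, at a polylogarithmic loss, in any finite MDP. Skills aimed at single goals cannot give such a guarantee, but skills designed jointly can, even when actions are random and irreversible.

The construction uses a known model, and its library depends on the task. We do not know whether its exponents are optimal. Theorem 3 limits controllers with little memory, and leaves open whether an efficient policy that makes full use of the collected set can achieve a constant factor.
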